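# The Diameter Threshold for Intrinsic Riemannian Consensus under Bounded Sectional Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Uribe prove convergence of intrinsic decentralized stochastic gradient methods on geodesically convex domains with sectional curvature at most $1$ and diameter below $\pi/2$. We determine how far this diameter condition can be relaxed in the worst case over manifolds. For $n$ agents in dimension $d$, let $N=\min\{n,d+1\}$. Up to diameter $\pi/2+\frac14N^{-2/3}$, we prove an $\mathcal O(1/T)$ consensus error and, for geodesically convex objectives, an $\mathcal O(\log T/\sqrt T)$ ergodic optimality gap. These bounds assume that the iterates stay in the domain and that averaging uses Fréchet means or a sufficiently small consensus step. Conversely, for large $N$ we construct a geodesically convex domain of diameter $\pi/2+\mathcal O(N^{-2/3})$, with curvature in $[-6,1]$ and injectivity radius at least $3$, on which agents that start together separate permanently. The threshold for consensus is therefore $\pi/2+\Theta(N^{-2/3})$. The exponent comes from a Jung-type theorem for convex domains, which the same example shows to be sharp up to a constant.

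## I. Introduction

A network of $n$ agents seeks to minimize
$$f(x)=\frac1n\sum_{i=1}^n f_i(x)$$
over a geodesically convex (g-convex) subset $\mathcal X$ of a $d$-dimensional Riemannian manifold $\mathcal M$. Agent $i$ samples gradients of $f_i$ and averages its state with those of its neighbors. We ask how large $\mathcal X$ can be before averaging fails to produce agreement. Lengths are normalized so that the upper bound on the sectional curvature is $1$.

Extrinsic methods average in an ambient Euclidean space [3], while intrinsic methods use only the metric. Tron, Afsari and Vidal [4] proved local convergence of intrinsic consensus. Sahinoglu and Shahrampour [5] obtained linear contraction when the diameter $D$ of $\mathcal X$ is below $\pi/2$. Under this condition, Nguyen and Uribe [1] derived an $\mathcal O(1/T)$ consensus error and an $\mathcal O(\log T/\sqrt T)$ optimality gap. Their later paper [2] uses exact Fréchet means and removes the logarithm, but keeps the diameter condition. These estimates degenerate as $D\uparrow\pi/2$.

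Geometry offers two points of comparison. First, Jung's theorem under an upper curvature bound [6] controls the circumradius of a set through its diameter. That argument stops giving a radius below $\pi/2$ at diameter $\pi/2+\Theta(1/d)$, the edge length of a regular simplex in a great sphere. Spherical orthants already have diameter $\pi/2$ and circumradius tending to $\pi/2$; see [7]. Second, Amar [8] and Lam [9] recently constructed simple manifolds without convex foliations, and Korshunov and Petrunin [10] placed geodesic nets in simple manifolds. The existence of a balanced net in a uniquely geodesic domain is thus already known. To our knowledge, the smallest diameter at which this can happen has not been determined.

We show that this diameter is $\pi/2+\Theta(d^{-2/3})$ for large $d$. Convexity of the domain gives a polynomially larger margin than Jung's argument. A matching example shows that the margin is optimal up to a constant, and that the resulting equilibrium can be attracting for the averaging rules of both [1] and [2].

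Section II states the results. Section III proves convergence below the threshold, Section IV constructs the example, and Section V discusses what remains open.

## II. Algorithm and Results

At iteration $t$, agent $i$ takes the stochastic gradient step
$$y_i^{t+1}=\exp_{x_i^t}(-\eta_t\hat g_i^t),\qquad \eta_t=\frac{\eta_0}{\sqrt t},\qquad \eta_0=\min\{1,D/G\}.$$
It then averages by the rule of [1],
$$x_i^{t+1}=\exp_{y_i^{t+1}}\Big(s\sum_jw_{ij}\log_{y_i^{t+1}}y_j^{t+1}\Big),\tag{A}$$
or by the rule of [2],
$$x_i^{t+1}\in\arg\min_{x\in\mathcal X}\sum_jw_{ij}\operatorname{dist}^2(x,y_j^{t+1}).\tag{B}$$
Let $\bar x^t$ minimize $\sum_i\operatorname{dist}^2(\cdot,x_i^t)$ over $\mathcal X$. All minimizers are selected measurably.

**Assumption 1 (Network).** The matrix $W=[w_{ij}]$ is symmetric, nonnegative and doubly stochastic. Its diagonal is positive, and its positive entries form a connected graph.

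**Assumption 2 (Manifold).** The manifold $\mathcal M$ is complete. The set $\mathcal X$ is compact and g-convex, with diameter $0<D<\operatorname{inj}(\mathcal X):=\inf_{x\in\mathcal X}\operatorname{inj}_{\mathcal M}(x)$. The sectional curvature satisfies $K\le1$ at all points of $\mathcal X$.

**Assumption 3 (Oracle).** Each $f_i$ is $C^1$. Given the past, $\hat g_i^t$ has mean $\operatorname{grad}f_i(x_i^t)$. Almost surely, $\|\hat g_i^t\|\le G$.

These are the assumptions of [1] for a compact domain, with $D<\pi/2$ omitted. Throughout, $N=\min\{n,d+1\}$.

**Theorem 1 (Convergence).** *Let Assumptions 1–3 hold, and let*
$$D\le\frac\pi2+\frac14N^{-2/3}.$$
*There is $s_0=s_0(\mathcal X,W)>0$ with the following property. Use rule (A) with $0<s\le s_0$, or rule (B), from any initial states, and suppose that all iterates lie in $\mathcal X$. Then almost surely*
$$\sum_i\operatorname{dist}^2(x_i^t,\bar x^t)\le C/t\qquad(t\ge1).$$
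*If each $f_i$ is also g-convex and $x_*$ minimizes $f$ on $\mathcal X$, then*
$$\frac{\sum_{t=1}^T\eta_t\,\mathbb E[f(\bar x^t)-f(x_*)]}{\sum_{t=1}^T\eta_t}\le C\,\frac{1+\log T}{\sqrt T}.$$
*Here $C$ depends on $\mathcal X,W,s,G$ and the Lipschitz constants of the $f_i$.*

**Theorem 2 (Failure of consensus).** *There are absolute constants $d_0,C_0$ such that the following holds for every $d\ge d_0$. Let $n=d+1$ and $W=\frac78I+\frac1{8n}\mathbf 1\mathbf 1^\top$. There are a smooth metric on the sphere $S^d$ and a compact g-convex set $\mathcal X$ with*
$$-6\le K\le1\ \text{ on }\mathcal X,\qquad \operatorname{inj}(\mathcal X)\ge3,\qquad D\le\frac\pi2+C_0d^{-2/3}<2.$$
*For rule (A) with any $s\in(0,4]$, and for rule (B), they have these properties.*

1. *The averaging step has a locally exponentially attracting fixed point $(p_1,\dots,p_n)$ in the interior of $\mathcal X^n$, with $\operatorname{dist}(p_i,p_j)>\pi/2$ for $i\ne j$.*
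2. *For $f_i\equiv0$, there are a common initial point and an oracle satisfying Assumption 3 such that, almost surely, all iterates lie in $\mathcal X$ and*
$$\sum_i\operatorname{dist}^2(x_i^t,\bar x^t)\ge n/2\qquad(t\ge2).$$

*Remark 1.* Rule (A) with this $W$ and step $s$ equals rule (A) with the matrix $\mathbf 1\mathbf 1^\top/n$ and step $s/8$. The failure therefore also occurs on the uniformly weighted complete graph, for every consensus step in $(0,1/2]$.

Fix either rule. Call a domain satisfying Assumption 2 *bad* if some instance satisfying Assumptions 1 and 3, with g-convex objectives and a common start, stays in the domain while its expected consensus error does not tend to zero. For rule (A), we require this for all sufficiently small $s$. Let $D_*(n,d)$ be the infimum of the diameters of bad domains.

**Corollary 3.** *There is an absolute constant $C$ such that, whenever $N>d_0$,*
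$$\tfrac14N^{-2/3}\le D_*(n,d)-\frac\pi2\le CN^{-2/3}.$$

The source of the exponent is the following geometric result.

**Theorem 4 (Circumradius in a convex domain).** *Let Assumption 2 hold, let $S\subset\mathcal X$ be nonempty and closed, and let $m\ge\min\{|S|,d+1\}$ be an integer. Put $\varepsilon=\frac14m^{-2/3}$. If $D\le\pi/2+\varepsilon$, then some $q\in\mathcal X$ satisfies*
$$\cos\operatorname{dist}(q,p)>\varepsilon\qquad\text{for all }p\in S.$$
*In contrast, the $d+1$ points of Theorem 2 lie in no ball of radius less than $\pi/2$ centered in their domain.*

## III. Convergence Analysis

In this section Assumption 2 holds and $D<2$. For $p\in\mathcal X$, the function $u_p=\cos\operatorname{dist}(p,\cdot)$ is smooth near $\mathcal X$. Hessian comparison [12] gives $\operatorname{Hess}u_p\preceq-u_pI$ on $\mathcal X$.

Hence every nonnegative combination $U$ of such functions satisfies $U''+U\le0$ along unit-speed geodesics in $\mathcal X$. For $x,y\in\mathcal X$ at distance $\ell$, integrating against $\sin(\ell-\tau)$ yields
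$$U(y)\le U(x)\cos\ell+\frac{\sin\ell}{\ell}\langle\operatorname{grad}U(x),\log_xy\rangle.\tag{1}$$

**Lemma 5.**

(i) *For $q\in\mathcal X$ and $\varepsilon>0$, the set $\mathcal X(q,\varepsilon)=\{x\in\mathcal X:u_q(x)\ge\varepsilon\}$ is g-convex.*

(ii) *If $a_j\ge0$, $y_j\in\mathcal X$, and $x$ minimizes $\sum_ja_j\operatorname{dist}^2(\cdot,y_j)$ over $\mathcal X$, then $\sum_ja_j\log_xy_j=0$.*

*Proof.* (i) Let $z$ divide a segment with endpoints $a,b\in\mathcal X(q,\varepsilon)$ into lengths $\alpha,\beta$. Applying (1) from $z$ to both endpoints gives
$$u_q(z)\sin(\alpha+\beta)\ge u_q(a)\sin\beta+u_q(b)\sin\alpha\ge\varepsilon\sin(\alpha+\beta).$$

(ii) Put $v=\sum_ja_j\log_xy_j$. Each $\log_xy_j$ is a feasible direction, so $\langle v,\log_xy_j\rangle\le0$. Summing with weights $a_j$ gives $\|v\|^2\le0$. ∎

**Proof of Theorem 4, first assertion.** The diameter bound gives $u_p\ge-\varepsilon$ on $\mathcal X$. Let $q$ maximize $\min_{p\in S}u_p$ over $\mathcal X$, and let $\mu$ be the maximum. Suppose that $\mu\le\varepsilon$, so that $|\mu|\le\varepsilon$.

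Let $S_0=\{p\in S:u_p(q)=\mu\}$. For $p\in S_0$, the vector $\operatorname{grad}u_p(q)$ is a fixed positive multiple of $\log_qp$. We claim that $0$ lies in the convex hull of $\log_qS_0$.

Otherwise, the element $v$ of least norm in this hull satisfies $\langle v,\log_qp\rangle\ge\|v\|^2>0$ on $S_0$. Repeated geodesic interpolation between finitely many points $\exp_q(\tau\log_qp)$ produces points $\exp_q(\tau v+O(\tau^2))$ of $\mathcal X$. By compactness of $S$, these points increase $\min_{p\in S}u_p$ for small $\tau>0$. This contradicts the choice of $q$.

By Carathéodory's theorem, there are $p_1,\dots,p_m\in S_0$ and weights $\lambda_1\ge\dots\ge\lambda_m\ge0$ summing to one such that $U=\sum_j\lambda_ju_{p_j}$ has zero gradient at $q$. Repeated points are allowed. Inequality (1) gives $U\le|\mu|\le\varepsilon$ on all of $\mathcal X$.

Now keep only the $k=\lceil m^{2/3}\rceil$ largest weights, and set
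$$V=\sum_{j\le k}\lambda_ju_{p_j},\qquad \Lambda=\sum_{j\le k}\lambda_j\ge\frac km.$$
The discarded terms sum to at least $-\varepsilon$, so $-\varepsilon\le V\le2\varepsilon$ on $\mathcal X$.

Let $y$ maximize $V$ over $\mathcal X$. Since $\mathcal X$ is g-convex, $\langle\operatorname{grad}V(y),\log_yp_i\rangle\le0$. Thus (1) gives $V(p_i)\le V(y)u_{p_i}(y)$, and therefore
$$\sum_{i\le k}\lambda_iV(p_i)\le V(y)^2\le4\varepsilon^2.$$
On the other hand, $u_{p_i}(p_i)=1$ and $\varepsilon k\le1/2$, so
$$\sum_{i\le k}\lambda_iV(p_i)\ge\sum_{i\le k}\lambda_i^2-\varepsilon\Lambda^2\ge\frac{\Lambda^2}{2k}\ge\frac{k}{2m^2}\ge8\varepsilon^2.$$
This contradiction proves that $\mu>\varepsilon$. ∎

For a symmetric nonnegative matrix $A$ with connected graph, define
$$E_A(\mathbf x)=\frac14\sum_{i,j}a_{ij}\operatorname{dist}^2(x_i,x_j),\qquad\text{so that}\qquad \operatorname{grad}_iE_A=-\sum_ja_{ij}\log_{x_i}x_j.$$
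This function is smooth near the compact set of configurations in $\mathcal X$, and $\sqrt{E_A}$ is Lipschitz. Connectedness gives
$$\max_{i,j}\operatorname{dist}(x_i,x_j)\le C\sqrt{E_A(\mathbf x)}.\tag{2}$$
In the rest of this section, $c,C>0$ denote constants that depend only on the fixed data. The next proof tests the energy against a convex function, a standard device for harmonic maps [11]; see also [4].

**Lemma 6.** *For each $\varepsilon>0$ there is $c=c(A,\varepsilon)>0$ such that*
$$\|\operatorname{grad}E_A(\mathbf x)\|^2\ge cE_A(\mathbf x)$$
*whenever all $x_i$ lie in a common set $\mathcal X(q,\varepsilon)$.*

*Proof.* Let $\gamma_{ij}:[0,1]\to\mathcal X$ be the segment from $x_i$ to $x_j$. If $\operatorname{Hess}\psi\succeq\nu I$ on these segments, then
$$\sum_i\langle\operatorname{grad}\psi(x_i),\operatorname{grad}_iE_A\rangle=\sum_{i<j}a_{ij}\int_0^1(\psi\circ\gamma_{ij})''\ge2\nu E_A.$$

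Suppose first that all pairwise distances are at most $1$. By Lemma 5(i) we may take $\psi=-u_{x_1}$ and $\nu=\cos1$. By (2), $\|\operatorname{grad}\psi(x_i)\|\le C\sqrt{E_A}$, and the claim follows.

Otherwise (2) gives $E_A\ge c$. Taking $\psi=-u_q$ and $\nu=\varepsilon$ gives $\|\operatorname{grad}E_A\|\ge cE_A$, which again proves the claim. ∎

**Proof of Theorem 1.** Put $\varepsilon=\frac14N^{-2/3}$. Consider one averaging step, from $\mathbf y$ to $\mathbf x$. Theorem 4 supplies $q$ with $u_q(y_j)>\varepsilon$ for all $j$. For each rule we find a function $\mathcal L$ and a constant $\theta\in(0,1)$ such that
$$\mathcal L(\mathbf x)\le\theta^2\mathcal L(\mathbf y).\tag{3}$$

*Rule (A).* Take $\mathcal L=E_W$. Let $L\ge1$ bound its Hessian on $\mathcal X^n$, and put $s_0=1/L$. The step is $\mathbf x=\exp_{\mathbf y}(-s\operatorname{grad}E_W)$. Each component has length at most $D<\operatorname{inj}(\mathcal X)$ and endpoints in $\mathcal X$, so it lies in $\mathcal X$. Hence
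$$E_W(\mathbf x)\le E_W(\mathbf y)-\frac s2\|\operatorname{grad}E_W(\mathbf y)\|^2,$$
and Lemma 6 gives (3).

*Rule (B).* Define
$$\hat E(\mathbf x,\mathbf y)=\frac12\sum_{i,j}w_{ij}\operatorname{dist}^2(x_i,y_j),\qquad \mathcal L(\mathbf y)=\min_{\mathbf z\in\mathcal X^n}\hat E(\mathbf z,\mathbf y).$$
The function $\hat E$ is symmetric in its two arguments. It is the energy of a bipartite graph, which is connected because $w_{ii}>0$.

Put $\ell_{ij}=\operatorname{dist}(x_i,y_j)$. By (1), Lemma 5(ii), and the bound $|\ell\cot\ell|\le1$ on $[0,2]$,
$$\varepsilon<\sum_jw_{ij}\frac{\ell_{ij}}{\sin\ell_{ij}}u_q(y_j)\le u_q(x_i)\sum_jw_{ij}\ell_{ij}\cot\ell_{ij}\le|u_q(x_i)|.$$
Since $u_q\ge-\varepsilon$, this forces $u_q(x_i)>\varepsilon$. Lemma 6 therefore applies to $(\mathbf x,\mathbf y)$. The gradient in the first argument vanishes, so the gradient in the second satisfies
$$\|\operatorname{grad}_2\hat E(\mathbf x,\mathbf y)\|^2\ge c\mathcal L(\mathbf y).$$

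Let $\mathbf z$ minimize $\hat E(\mathbf x,\cdot)+\frac12\operatorname{dist}^2(\cdot,\mathbf y)$ over $\mathcal X^n$. Lemma 5(ii) gives $\|\operatorname{grad}_2\hat E(\mathbf x,\mathbf z)\|=\operatorname{dist}(\mathbf z,\mathbf y)$. As the Hessian of $\hat E$ is bounded, $\|\operatorname{grad}_2\hat E(\mathbf x,\mathbf y)\|\le C\operatorname{dist}(\mathbf z,\mathbf y)$. Thus
$$\mathcal L(\mathbf x)\le\hat E(\mathbf x,\mathbf z)\le\mathcal L(\mathbf y)-\tfrac12\operatorname{dist}^2(\mathbf z,\mathbf y)\le(1-c)\mathcal L(\mathbf y).$$

*Consensus.* For both rules $\sqrt{\mathcal L}$ is Lipschitz, so (3) gives
$$\sqrt{\mathcal L(\mathbf x^{t+1})}\le\theta\sqrt{\mathcal L(\mathbf y^{t+1})}\le\theta\Big(\sqrt{\mathcal L(\mathbf x^t)}+C\eta_t\Big).$$
Unrolling shows that $\mathcal L(\mathbf x^t)$ and $\mathcal L(\mathbf y^{t+1})$ are at most $C\eta_t^2$. By (2), all the points $x_i^t$, $y_j^{t+1}$, $x_k^{t+1}$ are within $C\eta_t$ of one another. The first assertion follows from
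$$\sum_i\operatorname{dist}^2(x_i^t,\bar x^t)\le\sum_i\operatorname{dist}^2(x_i^t,x_1^t).$$

*Optimality.* The function $\psi=\frac12\operatorname{dist}^2(\cdot,x_*)$ need not be convex, but its Hessian is bounded on $\mathcal X$. Taylor expansion at $y_i^{t+1}$ for rule (A), and at $x_i^{t+1}$ for rule (B), gives
$$\psi(x_i^{t+1})=(1-s)\psi(y_i^{t+1})+s\sum_jw_{ij}\psi(y_j^{t+1})+O(\eta_t^2),$$
where $s=1$ for rule (B). So averaging changes $\sum_i\psi$ by $O(\eta_t^2)$.

The gradient step has length at most $D$, so it also runs inside $\mathcal X$. Unbiasedness and g-convexity give
$$\mathbb E\,\psi(y_i^{t+1})\le\mathbb E\,\psi(x_i^t)-\eta_t\mathbb E[f_i(x_i^t)-f_i(x_*)]+C\eta_t^2.$$
Finally, $|f_i(x_i^t)-f_i(\bar x^t)|\le C\eta_t$. Summing over $i$ and $t$ yields
$$\sum_{t\le T}\eta_t\,\mathbb E[f(\bar x^t)-f(x_*)]\le\frac{D^2}2+C\sum_{t\le T}\eta_t^2.$$
Dividing by $\sum_{t\le T}\eta_t\ge\eta_0\sqrt T$ completes the proof. ∎

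## IV. Construction of the Example

We enclose the edges of a regular equatorial simplex in a nearly convex region of the round sphere. One conformal change makes this region convex. A second, supported near the edges, makes the simplex attracting. Throughout, $r=d^{-1/3}$ is smaller than a suitable absolute constant.

### A. The region

Let $(S^d,g)\subset\mathbb R^{d+1}$ be the unit sphere, with pole $o$ and height $z(a)=\langle a,o\rangle$. Let $p_1,\dots,p_n\in o^\perp$ be unit vectors with $\langle p_i,p_j\rangle=-1/d$ for $i\ne j$. Then
$$\sum_jp_j=0,\qquad\sum_jp_jp_j^\top=\frac nd\,(I-oo^\top).$$
Let $\Gamma$ be the union of the *edges* $[p_i,p_j]$ and the *meridians* $[o,p_j]$. The edges have length $\ell=\arccos(-1/d)\in(\pi/2,2)$. Distinct arcs of $\Gamma$ meet only at endpoints.

Define linear functions on $\mathbb R^{d+1}$ by
$$h_0(a)=-\frac{z(a)}{r^2},\qquad h_j(a)=-\frac d2\langle a,p_j\rangle-\frac{z(a)}{2r}\quad(1\le j\le n).$$
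Put $H=\max_{0\le j\le n}h_j$ and $P=\{H\le1\}$, and let $\rho$ be the Euclidean distance to $P$. Translation by $2ro$ lowers every $h_j$ by at least $1$. Hence
$$\rho\le2r(H-1)_+.\tag{4}$$

**Lemma 7.** *We have $H<1$ on $\Gamma$. Any $a,a'\in S^d$ with $H(a),H(a')\le3$ satisfy $\langle a,a'\rangle\ge-16r^2$.*

*Proof.* A point of an edge is $\alpha p_i+\beta p_k$ with $\alpha,\beta\ge0$ and $(\alpha+\beta)^2\le2/(1-1/d)<4$. There $H\le(\alpha+\beta)/2<1$. On a meridian, $H\le1/2$.

For the second claim, write $z,z'\in[-3r^2,1]$ for the two heights. The constraints $h_j\le3$ make both factors in each term of the following sum nonnegative:
$$0\le\sum_j\Big(\langle a,p_j\rangle+\frac{z+6r}{rd}\Big)\Big(\langle a',p_j\rangle+\frac{z'+6r}{rd}\Big).$$
Expanding and using $r^2d=1/r$, we obtain
$$\begin{aligned}\langle a,a'\rangle&\ge zz'-r(z+6r)(z'+6r)\\&=(1-r)zz'-6r^2(z+z')-36r^3\ge-16r^2.\qquad∎\end{aligned}$$

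Let $\mathcal X$ be the connected component of $S^d\cap\{H\le3\}$ that contains $o$. It is compact and contains $\Gamma$ in its interior.

### B. The metric

Fix $\chi\in C_c^\infty(0,\ell)$ with $0\le\chi\le1$ and $\int_0^\ell(1-\chi)\le1/8$. In the next lemma, gradients and Hessians refer to the round metric $g$.

**Lemma 8.** *There is $\varphi\in C^\infty(S^d)$ with the following properties.*

(a) *$0\le\varphi\le\rho^2+r^2$, and $\varphi=0$ on $\Gamma$.*

(b) *$\|\operatorname{grad}\varphi\|\le12r$ and $-12rI\preceq\operatorname{Hess}\varphi\preceq3I$. On $\{H\le4\}$, also $\operatorname{Hess}\varphi\succeq-200r^2I$.*

(c) *$\langle\operatorname{grad}\varphi,\operatorname{grad}h_j\rangle>h_j$ wherever $3\le h_j\le H\le4$.*

(d) *Along each edge, $\operatorname{Hess}\varphi$ is $2\chi$ times the projection onto the normal space.*

*Proof.* On $\mathbb R^{d+1}$, consider the Moreau envelope
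$$\Phi(a)=\min_b\{12r\rho(b)+|a-b|^2\}.$$
It equals $\rho^2$ where $\rho\le6r$, and $12r\rho-36r^2$ elsewhere. It is convex and satisfies $0\le\Phi\le\rho^2$. Its Euclidean gradient is $2$-Lipschitz and has norm at most $12r$.

Suppose $H(a)\le4$. By (4), $\nabla\Phi(a)=2(a-a_P)$, where $a_P$ is the projection of $a$ onto $P$. Using $h_j(a_P)\le1$ for the first estimate, and convexity and (4) for the second, we get
$$h_j(\nabla\Phi(a))\ge2h_j(a)-2,\qquad\langle\nabla\Phi(a),a\rangle\le\Phi(2a)\le196r^2.$$

Mollify $\Phi$ at a sufficiently small scale. The result $\Phi_1$ is nonnegative, vanishes near $\Gamma$, and satisfies $0\preceq\nabla^2\Phi_1\preceq2I$ and $|\nabla\Phi_1|\le12r$. By $C^1$ convergence, we may also arrange that $\Phi_1\le\rho^2+r^2$ on $S^d$, and that on $S^d\cap\{H\le4\}$
$$h_j(\nabla\Phi_1)\ge2h_j-\tfrac94,\qquad\langle\nabla\Phi_1,a\rangle\le200r^2.$$

The restriction $\varphi_1=\Phi_1|_{S^d}$ has Hessian $\nabla^2\Phi_1-\langle\nabla\Phi_1,a\rangle I$ on tangent vectors. It therefore satisfies (a) and (b). It also satisfies (c), because there
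$$\langle\operatorname{grad}\varphi_1,\operatorname{grad}h_j\rangle=h_j(\nabla\Phi_1)-\langle\nabla\Phi_1,a\rangle h_j\ge2h_j-\tfrac94-800r^2>h_j.$$

For (d), we use a standard logarithmic cutoff. Take a smooth $\beta:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. In Fermi coordinates $(\tau,y)$ along an edge $e$, define
$$\varphi_e=\chi(\tau)\,|y|^2\,\beta\Big(\frac{\log|y|}{\log\kappa}\Big).$$
This function is supported in $|y|\le\kappa$ and equals $\chi|y|^2$ for $|y|\le\kappa^2$. As $\kappa\to0$, it tends to zero in $C^1$, and uniformly
$$\operatorname{Hess}\varphi_e=2\chi\beta\,|dy|^2+O(1/|\log\kappa|).$$
For small $\kappa$, its support lies in $\{H<1\}$ and avoids the support of $\varphi_1$, the other tubes, and the other arcs of $\Gamma$. Then $\varphi=\varphi_1+\sum_e\varphi_e$ satisfies (a)–(d). ∎

Put $\tilde g=e^{2\varphi}g$. For $g$-orthonormal vectors $v,w$, the standard conformal formulas [13] read
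$$e^{2\varphi}\tilde K(v,w)=1-\operatorname{Hess}\varphi(v,v)-\operatorname{Hess}\varphi(w,w)+(v\varphi)^2+(w\varphi)^2-\|\operatorname{grad}\varphi\|^2,\tag{5}$$
$$\widetilde{\operatorname{Hess}}\,h(v,v)=\operatorname{Hess}h(v,v)-2(v\varphi)(vh)+\langle\operatorname{grad}\varphi,\operatorname{grad}h\rangle.\tag{6}$$

**Proposition 9.** *The metric $\tilde g$ has injectivity radius at least $3$, and $-6\le\tilde K\le1+400r^2$ on $\mathcal X$. The set $\mathcal X$ is g-convex for $\tilde g$ and has diameter at most $\pi/2+O(r^2)$.*

*Proof.* *Curvature.* Formula (5) and Lemma 8(a,b) give the stated bounds. They also give $\tilde K\le1+24r$ on all of $S^d$.

*Injectivity radius.* Parametrize a $\tilde g$-geodesic by round arclength. Its round covariant acceleration is the component of $\operatorname{grad}\varphi$ normal to the curve. Its curvature in $\mathbb R^{d+1}$ is therefore at most $\sqrt{1+144r^2}$.

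A closed Euclidean curve has total curvature at least $2\pi$, by the Fenchel–Borsuk theorem. Since $\tilde g\ge g$, every closed $\tilde g$-geodesic has length at least $2\pi/\sqrt{1+144r^2}$.

Klingenberg's lemma [12] says that a compact manifold with $K\le k$, where $k>0$, has injectivity radius at least the smaller of $\pi/\sqrt k$ and half the length of a shortest closed geodesic. Both quantities exceed $3$ for small $r$.

*Diameter.* By Lemma 7, the round arc between $a,a'\in\mathcal X$ has length at most $\pi/2+32r^2$. Points on the corresponding chord have norm at least $1/2$ and satisfy $H\le3$. By homogeneity, $H\le6$ on the arc. Then (4) and Lemma 8(a) give $\varphi\le101r^2$ there. Thus
$$\operatorname{dist}_{\tilde g}(a,a')\le e^{101r^2}(\pi/2+32r^2)<2.$$

*Convexity.* The minimizing $\tilde g$-geodesic between $a,a'\in\mathcal X$ is therefore unique and depends continuously on its endpoints. So the maximum $\mu(a,a')$ of $H$ on this geodesic is continuous.

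Suppose that $\mu(a,a')\in(3,4]$. The maximum is then attained at an interior point, where some $h_j$ equals $H$ and has a local maximum along the geodesic. At that point $vh_j=0$, where $v$ is the $g$-unit tangent. Since $\operatorname{Hess}h_j=-h_jI$ on the round sphere, (6) and Lemma 8(c) give
$$\widetilde{\operatorname{Hess}}\,h_j(v,v)=-h_j+\langle\operatorname{grad}\varphi,\operatorname{grad}h_j\rangle>0,$$
a contradiction.

Hence $\mu$ omits $(3,4]$. As $\mathcal X\times\mathcal X$ is connected and $\mu(o,o)<1$, we have $\mu\le3$ everywhere. Each of these geodesics therefore lies in the component $\mathcal X$. ∎

### C. The dynamics

**Proof of Theorem 2.** We use the metric $(1+400r^2)\tilde g$. Proposition 9 gives all the geometric assertions, since $r^2=d^{-2/3}$. A constant rescaling changes neither the averaging maps nor the eigenvalues of $\operatorname{Hess}E_W$, so we compute these in $\tilde g$.

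*The equilibrium.* Since $\tilde g\ge g$ with equality on $\Gamma$, the edges and meridians remain minimizing geodesics. Hence
$$\log_{p_i}p_j=\frac{\ell}{\sin\ell}\Big(p_j+\frac{p_i}d\Big)\quad(j\ne i),\qquad\log_op_j=\frac\pi2p_j.$$
Each family sums to zero over $j$. In particular, $\mathbf p=(p_1,\dots,p_n)$ is a critical point of $E_W$.

*Its Hessian.* We claim that $\mathcal H=\operatorname{Hess}E_W(\mathbf p)$ satisfies
$$0\prec\mathcal H\prec\tfrac12I.\tag{7}$$
By (5) and Lemma 8(d), every plane containing the tangent of an edge has curvature $1-2\chi$. By the second variation formula, the Hessian of $\frac12\operatorname{dist}^2$ at $(p_i,p_j)$ is
$$Q_{ij}(v,w)=\ell\min_V\int_0^\ell\big(|V'|^2+(2\chi-1)|V^\perp|^2\big).$$
The minimum is over vector fields along the edge with end values $v,w$.

Since $\ell\ge1$, every field $Z$ along the edge satisfies $\max|Z|^2\le2\int(|Z'|^2+|Z|^2)$. Applying this to $V^\perp$ and using $2\int(1-\chi)\le1/4$ gives
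$$Q_{ij}(v,w)\ge\tfrac14\max\{|v^\perp|^2,|w^\perp|^2\}.$$
Taking $V$ affine in a parallel frame gives
$$Q_{ij}(v,w)\le(2+\ell^2/2)(|v|^2+|w|^2)\le4(|v|^2+|w|^2).$$

Now $\mathcal H(\mathbf v,\mathbf v)=\frac1{8n}\sum_{i<j}Q_{ij}(v_i,v_j)$, so $0\preceq\mathcal H\preceq\frac{n-1}{2n}I$. If $\mathcal H(\mathbf v,\mathbf v)=0$, then each $v_i$ is tangent to every edge at $p_i$, and hence is zero. This proves (7).

*Attraction for rule (A).* The differential of the averaging map at $\mathbf p$ is $I-s\mathcal H$. By (7), its norm is less than one for $0<s\le4$.

*Attraction for rule (B).* Here we measure lengths in the rescaled metric, where $K\le1$ on $\mathcal X$ and $D<2$. By Lemma 5(ii), any minimizer $x$ for agent $i$ is a critical point, and so $\frac78\operatorname{dist}(x,y_i)\le D/8$. Thus $x\in\mathcal X(y_i,\cos1)$.

On this g-convex set, Hessian comparison bounds the Hessian of $\frac12\sum_jw_{ij}\operatorname{dist}^2(\cdot,y_j)$ below by $\frac78\cot1-\frac18>0$. The minimizer is therefore the unique critical point in the set. In particular, $\mathbf p$ is fixed.

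By the implicit function theorem, the averaging map is smooth near $\mathbf p$. Its differential is $I-B^{-1}\mathcal H$, where $B$ is block diagonal with blocks $w_{ii}I+\mathcal H_{ii}\succeq\frac78I$. By (7), the eigenvalues of this differential lie in $(3/7,1)$. This proves part 1.

*A run from a common start.* Let $\omega$ be a smooth cutoff that equals $1$ near $o$ and is supported in a small ball around $o$. Define
$$F_j(x)=-\omega(x)\langle\log_op_j,\log_ox\rangle.$$
Then $\sum_jF_j=0$, so each $f_i\equiv0$ is the empirical average of the samples $F_1,\dots,F_n$.

Let $J_1,J_2,\dots$ be independent and uniform modulo $n$, and set $\hat g_i^t=\operatorname{grad}F_{i+J_t}(x_i^t)$. This oracle is unbiased. Start all agents at $o$ and take $G=D$, so that $\eta_0=1$.

The first gradients are $-\log_op_{i+J_1}$, which have norm at most $D$. They give $y_i^2=p_{i+J_1}$. This permutation of $\mathbf p$ is fixed by both rules, and all later gradients vanish. Thus Assumption 3 holds and the run stays in $\mathcal X$.

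Finally, the triangle inequality gives, for every $x$,
$$\sum_i\operatorname{dist}^2(p_i,x)\ge\frac1{2(n-1)}\sum_{i<j}\operatorname{dist}^2(p_i,p_j)\ge\frac{n\pi^2}{16}>\frac n2.\qquad∎$$

**Proof of Theorem 4, second assertion.** If all $p_i$ lay in some $\mathcal X(q,\varepsilon)$ with $\varepsilon>0$, Lemma 6 would give $\operatorname{grad}E_W(\mathbf p)\ne0$. ∎

**Proof of Corollary 3.** Theorem 1 gives the lower bound. For the upper bound, apply Theorem 2 in dimension $N-1$ and replace the domain by $\mathcal X\times\{0\}\subset S^{N-1}\times\mathbb R^{d-N+1}$. Attach each of the $n-N$ remaining agents to agent $1$ with weight $1/(2n)$, adjusting the diagonal of $W$. Give these agents the same samples as agent $1$. They then coincide with agent $1$ at all times, and the run is otherwise unchanged. ∎

*Remark 2 (Independent sampling).* The oracle above correlates the agents, as [1] permits. For rule (A), a larger network also fails with high probability under independent sampling. Take $n'$ agents with $W=\frac78I+\frac1{8n'}\mathbf 1\mathbf 1^\top$, each sampling $F_1,\dots,F_{d+1}$ independently.

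After the first step, the agents form clusters at the $p_j$ with proportions $\lambda_j$. While the clusters remain near these points, their gradients vanish and they follow rule (A) with weights $\lambda_j/8$. For uniform $\lambda$, this map sends a small closed ball around $\mathbf p$ into its interior, by (7). The same then holds for all nearby $\lambda$. By the law of large numbers, the clusters stay separated forever with probability tending to one as $n'\to\infty$.

## V. Discussion and Future Work

The condition $D<\pi/2$ in [1] can be relaxed by a constant multiple of $N^{-2/3}$ while keeping both convergence rates. In the worst case, consensus permits no relaxation of larger order. Beyond that margin, unique geodesics, bounded curvature and a complete communication graph do not exclude stable disagreement.

The example concerns consensus only, and we have not determined a threshold for the optimality gap. Its run from a common start uses the full initial step allowed in [1]. Its metric is built for the purpose, so it implies no failure on round spheres or Grassmannians. It remains to find the optimal constant in Corollary 3 and the best dependence on the network in Theorem 1.

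## References

[1] D. T. Nguyen and C. A. Uribe, "Intrinsic decentralized stochastic Riemannian optimization on manifolds with bounded sectional curvature," arXiv:2603.17096.

[2] D. T. Nguyen and C. A. Uribe, "On the finite-time analysis of intrinsic decentralized Riemannian optimization," arXiv:2612.47449.

[3] A. Sarlette and R. Sepulchre, "Consensus optimization on manifolds," *SIAM J. Control Optim.*, vol. 48, 2009.

[4] R. Tron, B. Afsari and R. Vidal, "Riemannian consensus for manifolds with bounded curvature," *IEEE Trans. Automat. Control*, vol. 58, 2013.

[5] E. Sahinoglu and S. Shahrampour, "Decentralized online Riemannian optimization beyond Hadamard manifolds," arXiv:2509.07779.

[6] U. Lang and V. Schroeder, "Jung's theorem for Alexandrov spaces of curvature bounded above," *Ann. Global Anal. Geom.*, vol. 15, 1997.

[7] C. Schötz, "Weighted power Fréchet means in metric spaces with curvature bounded above," arXiv:2610.00501.

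[8] S. Amar, "A simple manifold with no convex foliation in three dimensions and above," arXiv:2611.39351.

[9] K. Lam, "Simple manifolds need not admit strictly convex foliations," arXiv:2611.39358.

[10] Korshunov and Petrunin, "Geodesic nets in simple manifolds," MathOverflow answer 516782, 2026, as described in [8].

[11] W. B. Gordon, "Convex functions and harmonic maps," *Proc. Amer. Math. Soc.*, vol. 33, 1972.

[12] P. Petersen, *Riemannian Geometry*, 3rd ed., Springer, 2016.

[13] A. L. Besse, *Einstein Manifolds*, Springer, 1987.
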